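\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\MM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\vspace*{0.3in}{\bf ON CONVEX SETS WHOSE METRIC PROJECTIONS ARE\\ NONDIFFERENTIABLE ON A PRESCRIBED SET}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract.} Akmal, Nam, and Veerman found a planar convex set with $C^{1,1}$ boundary whose metric projection is not directionally differentiable at a point of a surrounding circle. We show that in $\R^n$ this point can be replaced by any null $G_{\delta\sigma}$ subset of a surrounding sphere: there are $n-1$ convex bodies with $C^{1,1}$ boundary and almost constant curvature whose sets of nondifferentiability on the sphere have exactly this union. No other sets occur, and the number $n-1$ cannot be lowered, even if nonsmooth convex sets are allowed.\\[1ex]
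{\bf AMS subject classifications.} 49J52, 52A20, 26B05, 41A65}

\section{Convex Sets with Smooth Boundary}

Fix $n\geq2$, put $d:=n-1$, and let $\CC\subset\R^n$ be the sphere of radius $2$ about the origin. Let $\mathcal K$ be the family of nonempty compact convex subsets of the open ball $B(0,2)$. For $K\in\mathcal K$, denote by $\Pi(x;K)$ the point of $K$ nearest to $x$, and define
$$\NN(K):=\Big\{x\in\CC\;\Big|\;D_v\Pi(x;K):=\lim_{t\to0^+}\frac{\Pi(x+tv;K)-\Pi(x;K)}{t}\ \mbox{ fails to exist for some }v\in\R^n\Big\}.$$
This set determines all exterior points where directional differentiability fails; see Remark \ref{rays}.

Examples of such failure were given by Kruskal \cite{Kr} and Shapiro \cite{Sh}. Akmal, Nam, and Veerman \cite{ANV} obtained $(2,0)\in\NN(K)$ for a planar set with $C^{1,1}$ boundary, and \cite[Section 3]{Ve} asks whether their construction can be modified to give a dense exceptional set. Exceptional sets that are large in the sense of density or category appear in the work of Zaj\'\i\v cek \cite{Zaj} and Zamfirescu \cite{Zam}. Kolasi\'nski and Santilli \cite{KS} start from a dense null $G_\delta$ subset of the line and obtain a planar $C^{1,1}$ body whose exceptional normal rays issue from a dense set of dimension one. Here we solve the problem of \emph{prescribing} the exceptional set, in every dimension. Our main result, Theorem \ref{main}, says that the sets
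$$\NN(K_1)\cup\dots\cup\NN(K_{n-1})$$
are exactly the null $G_{\delta\sigma}$ subsets of $\CC$, that $C^{1,1}$ bodies close to the unit ball suffice, and that some null set cannot even be covered by $n-2$ sets $\NN(K_i)$.

The corresponding problem for general Lipschitz maps has a long history. Zahorski \cite{Zah} showed that the nondifferentiability sets of Lipschitz functions on the line are the null $G_{\delta\sigma}$ sets. Our case $n=2$ is a geometric counterpart of his theorem, and the main novelty lies in $n\geq3$. Results announced by Alberti, Cs\"ornyei, and Preiss and by Cs\"ornyei and Jones give, for any null subset of $\R^d$, a Lipschitz map $\R^d\to\R^d$ that is differentiable at none of its points; see \cite{ACP} and the introduction of \cite{PS}, and see \cite{Ga} for a recent covering theorem for null sets. Preiss and Speight \cite{PS} proved that the target $\R^{d-1}$ does not suffice. These results do not apply directly here, because a metric projection is a gradient and our problem is of second order. We prove the second-order statements in Sections 2 and 3. Section 3 adapts the method of \cite{PS}.

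Throughout, $|\cdot|$ is the Euclidean norm of a vector or array. A map $u$ is $C^{1,1}$ if $Du$ is Lipschitz, and \emph{twice differentiable} at $x$ if $Du$ is Fr\'echet differentiable at $x$. We obtain our convex sets by prescribing their distance functions on $\CC$.

\begin{Definition} A set $K\in\mathcal K$ with nonempty interior is $\varepsilon$-round if it has a unique outer unit normal $\nu_K(y)$ at each $y\in\partial K$, and the map $y\mapsto\nu_K(y)-y$ has supremum norm and Lipschitz constant at most $\varepsilon$.
\end{Definition}

The boundary of such a set is $C^{1,1}$, and its principal curvatures lie in $[1-\varepsilon,1+\varepsilon]$ wherever they exist.

\begin{Lemma}\label{body} Let $\varepsilon>0$. If $u:\CC\to\R$ has sufficiently small $C^{1,1}$ norm, then there is an $\varepsilon$-round set $K$ with $\dist(\cdot,K)=1+u$ on $\CC$.
\end{Lemma}
\noindent{\bf Proof:} Let $\delta$ be the norm of $u$ and let $\nabla u$ be its tangential gradient. For $x\in\CC$ put
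$$\nu(x):=\nabla u(x)+\sqrt{1-|\nabla u(x)|^2}\;\frac x2,\qquad y(x):=x-(1+u(x))\nu(x).$$
Both maps differ from $x/2$ by $O(\delta)$ in supremum norm and in Lipschitz constant. Hence $\nu$ is a bi-Lipschitz map into the unit sphere $S^{n-1}$, and it is onto by invariance of domain. The map $Y:=y\circ\nu^{-1}$ differs from the identity by $O(\delta)$ in the same sense. Along any Lipschitz curve in $\CC$ we have, almost everywhere,
$$\nu\cdot\dot y=\nu\cdot\dot x-\nabla u\cdot\dot x-(1+u)\,\nu\cdot\dot\nu=0.$$
Let $e(s)$, $0\leq s\leq\pi$, be a great circle arc in $S^{n-1}$ with unit speed. Since $e(0)=\cos s\,e(s)-\sin s\,\dot e(s)$, we get
$$\frac{d}{ds}\,e(0)\cdot Y(e(s))=-\sin s\;\dot e(s)\cdot\frac d{ds}Y(e(s))\leq-\frac12\sin s.$$
Thus, for each unit vector $e$, the point $Y(e)$ is the only point of $K:={\rm conv}\,Y(S^{n-1})$ with outer normal $e$. As $e\cdot Y(e)>0$, the origin is interior to $K$. It follows that $\partial K=Y(S^{n-1})$ and $\nu_K=Y^{-1}$, so $K$ is $\varepsilon$-round for small $\delta$. Finally, $x=y(x)+(1+u(x))\nu(x)$ shows that $\Pi(x;K)=y(x)$ and $\dist(x,K)=1+u(x)$. \qed

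\section{Maps with Oscillating Second Derivative}

Let $\HH$ be the Euclidean space of $d$-tuples of symmetric $d\times d$ matrices. The second derivative of a map $\R^d\to\R^d$ takes values in $\HH$. For $N=(N^1,\dots,N^d)\in\HH$ and $\xi\in\R^d$, put $N(\xi):=(\xi^TN^i\xi)_{i=1}^d$. We call $N$ \emph{elliptic} if $N(\xi)\neq0$ for all $\xi\neq0$. The resultant of $d$ quadratic forms in $d$ variables is a nonzero real polynomial $R$ on $\HH$ that vanishes exactly when the forms have a common nonzero complex root \cite[Chapter 3, \S2]{CLO}. Therefore
\begin{equation}\label{res}
R(N)\neq0\quad\Longrightarrow\quad N\mbox{ is elliptic}.
\end{equation}
This is the only place where we need as many as $d$ components.

The strategy is as follows. For elliptic $N$, we find a small perturbation that changes $\langle N,D^2u\rangle$ by a definite amount at all points of a null set. The other components of $D^2u$ also change, by bounded amounts that we cannot prescribe. We then give a rule for choosing $N$ under which repeated perturbations keep $D^2u$ bounded but prevent it from converging.

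The first lemma uses the iteration of Rubio de Francia \cite{RdF}. We write $M$ for the centered Hardy--Littlewood maximal operator and $\mathcal L^d$ for Lebesgue measure.

\begin{Lemma}\label{weight} Let $N$ be elliptic. There is a constant $C_0$ such that, for every null set $E\subset\R^d$ and every $\delta>0$, there are a lower semicontinuous $f:\R^d\to[0,\infty]$ and $w\in W^{2,2}_{\rm loc}(\R^d;\R^d)$ satisfying:
\begin{enumerate}[\rm(i)]
\item $\|f\|_{L^2}\leq\delta$, $f\geq2$ on $E$, and $Mf\leq C_0f$ everywhere;
\item $\langle N,D^2w\rangle=f$ and $|D^2w|\leq C_0f$ almost everywhere;
\item every point where $f$ is finite is a Lebesgue point of $D^2w$.
\end{enumerate}
\end{Lemma}
\noindent{\bf Proof:} Let $\mathcal T$ be the Fourier multiplier operator with the $\HH$-valued symbol
$$\Big(\frac{\xi^TN^i\xi}{|N(\xi)|^2}\,\xi\xi^T\Big)_{i=1}^d.$$
The symbol is bounded, real, and even. Hence $\mathcal T$ maps real $L^2$ functions boundedly to $L^2(\R^d;\HH)$, and $\langle N,\mathcal Th\rangle=h$. Each matrix in $\mathcal Th$ is symmetric with curl-free rows, so it is the Hessian of a $W^{2,2}_{\rm loc}$ function. Choose $C_0$ so that the sublinear operator $Sh:=|\mathcal Th|+Mh$ has norm at most $C_0/2$ on $L^2$.

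Cover $E$ by closed cubes of small total volume and group them into finite blocks. This gives compact sets $Q_j$ covering $E$ and open sets $A_j\supset Q_j$ with $\sum_j\mathcal L^d(A_j)^{1/2}\leq\delta/4$. The function
$$h_j:=\sum_{k\geq0}C_0^{-k}S^k(2\cdot1_{A_j})$$
satisfies $\|h_j\|_{L^2}\leq4\mathcal L^d(A_j)^{1/2}$, and almost everywhere $h_j\geq2\cdot1_{A_j}$ and $Sh_j\leq C_0h_j$. Let $f_j$ be its convolution with a nonnegative mollifier whose support is so small that $f_j\geq2$ on $Q_j$. Then $f_j$ and $\mathcal Tf_j$ are continuous, and $|\mathcal Tf_j|+Mf_j\leq C_0f_j$ everywhere.

Put $f:=\sum_jf_j$ and choose $w$ with $D^2w=\mathcal Tf=\sum_j\mathcal Tf_j$. Then (i) and (ii) hold. If $f(x)<\infty$, the series $H:=\sum_j\mathcal Tf_j(x)$ converges, and
$$\avg_{B(x,r)}|D^2w-H|\leq\sum_j\avg_{B(x,r)}|\mathcal Tf_j-\mathcal Tf_j(x)|,$$
where $\avg$ denotes the mean value. The $j$th term tends to $0$ with $r$ and is at most $(C_0^2+C_0)f_j(x)$. Dominated convergence gives (iii). \qed

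\medskip
Call $v:\R^d\to\R^d$ \emph{$E$-admissible} if it is twice differentiable everywhere, $|D^2v|\leq1$, and $v$ is $C^\infty$ on an open set containing $E$. We turn $w$ into such a map by a variant of Lipschitz truncation. We use the following consequence of the Arzel\`a--Ascoli theorem:
\begin{equation}\label{AA}
\mbox{on a ball, $L^1$ convergence of maps with uniformly Lipschitz derivatives implies $C^1$ convergence.}
\end{equation}

\begin{Lemma}\label{push} For each elliptic $N$ there is $c>0$ with the following property: for every null set $E$ and every ball $B$, there are $E$-admissible maps $v$ of arbitrarily small $C^1(B)$ norm such that $\langle N,D^2v\rangle\geq c$ on $E$.
\end{Lemma}
\noindent{\bf Proof:} Take $f$ and $w$ from Lemma \ref{weight}. The set $\Omega:=\{f>1\}$ is open, contains $E$, and has measure at most $\delta^2$. So $\rho:=\dist(\cdot,\R^d\setminus\Omega)\leq1$ when $\delta$ is small. Let $\theta\in(0,1/2)$, to be chosen below. A multiple of the regularized distance \cite[Chapter VI, Theorem 2]{St} gives a function $r$ that vanishes off $\Omega$, is smooth in $\Omega$, and satisfies there
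$$c_d\,\theta\rho\leq r\leq\theta\rho,\qquad|Dr|\leq\theta,\qquad r|D^2r|\leq\theta^2,$$
where $c_d>0$ depends only on $d$. Put $a(x,t):=\avg_{B(x,t)}f$ and $c_0:=2^{-d}/C_0$. Applying $Mf\leq C_0f$ at the points of $B(x,t)$, and then at a point of $\R^d\setminus\Omega$ nearest to $x$, we find for $t>0$ that
\begin{equation}\label{avg}
f\geq c_0\,a(x,t)\ \mbox{ on }B(x,t),\qquad\quad a(x,t)\leq C_0\Big(1+\frac1{c_d\theta}\Big)^d\ \mbox{ if }t\geq r(x).
\end{equation}

Let $\varphi\geq0$ be a smooth radial function with integral $1$ and support in $B(0,1)$, and put
$$\phi(z):=\frac{s^{-d}\varphi(z/s)-s^2\varphi(z)}{1-s^2}.$$
This kernel has integral $1$, and its first and second moments vanish. Fix $s\in(0,1)$ so small that its negative part is at most $c_0/(2\mathcal L^d(B(0,1)))$. Define
$$W(x,t):=\int w(x+tz)\phi(z)\,dz,\qquad v(x):=W(x,r(x)).$$
The map $W$ is smooth for $t>0$, so $v$ is smooth in $\Omega$. Writing $z\phi(z)=-\nabla\psi(z)$ with $\psi$ supported in $B(0,1)$, we have $W_t=t\int\Delta w(x+tz)\psi(z)\,dz$. Hence Lemma \ref{weight}(ii) and \eqref{avg} give
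\begin{equation}\label{W}
|W_{xx}|+|W_{xt}|+|W_{tt}|+\frac{|W_t|}t\leq Ca(x,t),\qquad\langle N,W_{xx}\rangle=\int f(x+tz)\phi(z)\,dz\geq\frac{c_0}2a(x,t),
\end{equation}
where $C$ depends only on $N$. By the chain rule, $|D^2v(x)-W_{xx}(x,r(x))|\leq C\theta\,a(x,r(x))$ in $\Omega$. Also $a(x,r(x))\geq1$ there, since $B(x,r(x))\subset\Omega$. We can therefore fix $\theta$, depending only on $N$, so that
$$\langle N,D^2v\rangle\geq c_0/4\quad\mbox{in }\Omega.$$

Next we show that $Dv$ is Lipschitz on $\R^d$. The function $r^2$ is $C^{1,1}$ on $\R^d$, and for $\tau>0$ the function $r_\tau:=(r^2+\tau^2)^{1/2}$ satisfies $|Dr_\tau|\leq\theta$ and $r_\tau|D^2r_\tau|\leq1$ almost everywhere. By \eqref{avg} and \eqref{W}, the maps $W(x,r_\tau(x))$ have derivatives with Lipschitz constant at most $C_1=C_1(N)$. For $|z|\leq1$ and $\tau\geq0$, the maps $x\mapsto x+r_\tau(x)z$ are uniformly bi-Lipschitz. Approximating $w$ by continuous maps, we see that $W(x,r_\tau(x))\to v(x)$ in $L^1_{\rm loc}$ as $\tau\to0$. By \eqref{AA}, after changing $v$ on a null subset of $\R^d\setminus\Omega$, its derivative is $C_1$-Lipschitz.

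Let $y\notin\Omega$. Then $y$ is a Lebesgue point of $D^2w$. The Poincar\'e inequality, summed over dyadic radii, gives a polynomial map $q$ of degree at most two with $\int_{B(y,t)}|w-q|=o(t^{d+2})$. The kernel $\phi$ reproduces $q$, and $r(x)\leq|x-y|/2$. Thus the changes of variables $x\mapsto x+r(x)z$ yield
$$\int_{B(y,t)}|v-q|\leq C\int_{B(y,2t)}|w-q|=o(t^{d+2}).$$
By \eqref{AA}, $t^{-2}(v-q)(y+t\,\cdot)\to0$ in $C^1(B(0,1))$. So $v$ is twice differentiable at $y$.

Finally, after subtracting an affine map from $w$, we may assume that its $L^1$ norm on the $1$-neighborhood of $B$ is $O(\delta)$. The same changes of variables give $\|v\|_{L^1(B)}=O(\delta)$, and so $v\to0$ in $C^1(B)$ as $\delta\to0$. Dividing $v$ by $\sqrt d\,C_1$ completes the proof. \qed

\medskip
For any $N\in\HH$, let $2\kappa(N)$ be the supremum of all $c\geq0$ that have the property in Lemma \ref{push}. The value $c=0$ always has it. Since admissible maps satisfy $|D^2v|\leq1$, the function $2\kappa$ is finite and $1$-Lipschitz. By \eqref{res}, $\kappa(N)>0$ whenever $R(N)\neq0$.

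\begin{Lemma}\label{glue} Let $G$ be a bounded open set containing a null set $E$. Let $N:G\to\HH$ and $\eta:G\to(0,\infty)$ be continuous, and let $\alpha>0$. There is an $E$-admissible map $v$ such that $v$, $Dv$, and $D^2v$ vanish off $G$, and
$$|v|+|Dv|\leq\eta\ \mbox{ on }G,\qquad\langle N,D^2v\rangle<-\kappa(N)+\alpha\ \mbox{ on }E.$$
\end{Lemma}
\noindent{\bf Proof:} We may assume $\eta\leq\dist(\cdot,\R^d\setminus G)^2$. Take a smooth partition of unity $\{\chi_j\}$ on $G$, subordinate to a locally finite cover by balls $B_j$ with $\overline{B_j}\subset G$, such that on each $B_j$ the map $N$ is within $\alpha/4$ of a constant. By the definition and the Lipschitz property of $\kappa$, there are $E$-admissible maps $v_j$, as small as we wish in $C^1(B_j)$, with
$$\langle N,D^2v_j\rangle\geq2\kappa(N)-3\alpha/4\quad\mbox{on }E\cap B_j.$$
Put $v:=-\frac12\sum_j\chi_jv_j$ in $G$ and $v:=0$ elsewhere. In $G$ we have $D^2v=-\frac12\sum_j\chi_jD^2v_j+e$, where $e$ involves only the $v_j$, the $Dv_j$, and derivatives of the $\chi_j$. Choose the $v_j$ so small that $|e|\leq1/2$, $|N||e|\leq\alpha/2$, and $|v|+|Dv|\leq\eta$. The last inequality shows that $v$ is twice differentiable, with zero derivatives, at each point outside $G$. The other assertions follow. \qed

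\medskip
We now give the rule for choosing $N$. Boundedness comes from an energy estimate of the kind used for mirror descent. The difficulty is that $N$ could approach $\{R=0\}$, where the perturbations lose their strength. We arrange that such an approach itself forces oscillation.

\begin{Lemma}\label{rule} There are continuous maps $N_k:\HH^k\to\HH$, $k\geq1$, with the following property. Let $Z_1=0$, $Z_2,Z_3,\ldots\in\HH$, write $N_k$ for $N_k(Z_1,\dots,Z_k)$, and consider the conditions
\begin{equation}\label{step}
|Z_{k+1}-Z_k|\leq\frac1k,\qquad\langle N_k,Z_{k+1}-Z_k\rangle\leq-\frac{\kappa(N_k)}k+\frac1{k^2}.
\end{equation}
If \eqref{step} holds for all $k<l$, then $|Z_l|\leq6$. If it holds for all $k$, then $\{Z_k\}$ does not converge.
\end{Lemma}
\noindent{\bf Proof:} At each zero of $R$, some partial derivative $\partial^\gamma R$, possibly $R$ itself, vanishes and has nonzero gradient. Hence $\{R=0\}$ is covered by nonempty compact sets $\Gamma_1,\Gamma_2,\dots$ for which there are $g_j\in C_c^\infty(\HH)$ with $g_j=0$ and $\nabla g_j\neq0$ on $\Gamma_j$. Multiplying the $g_j$ successively by small constants, we arrange that
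\begin{equation}\label{g}
\sum_j\big(\|g_j\|_\infty+\|\nabla g_j\|_\infty+\|D^2g_j\|_\infty\big)\leq1,\qquad\sum_{i>j}\|\nabla g_i\|_\infty\leq\frac14\min_{\Gamma_j}|\nabla g_j|\quad\mbox{for all }j.
\end{equation}
Start with $\sigma_{j,1}:=0$ for all $j$. Given the numbers $\sigma_{j,k}$, put $s_{j,k}:=2^{-j}e^{-\sigma_{j,k}}$ and
$$F_k(N):=|N|^2+\sum_j\sqrt{\big(g_j(N)-s_{j,k}\cos\sigma_{j,k}\big)^2+s_{j,k}^2}\,.$$
The Hessian of the $j$th summand is at least $-\|D^2g_j\|_\infty I$. Thus $F_k$ is $C^1$, $F_k-\frac12|\cdot|^2$ is convex, and $|N|^2\leq F_k(N)\leq|N|^2+3$. Let $N_k$ be the maximizer of $\langle\cdot,Z_k\rangle-F_k$, and put
$$\sigma_{j,k+1}:=\sigma_{j,k}+\Big(\frac12-\frac{\dist(N_k,\Gamma_j)}{s_{j,k}}\Big)_+.$$
By strong convexity, the maximizer depends continuously on $Z_k$ and on $F_k$ with respect to uniform convergence. By induction, $N_k$ is a continuous function of $Z_1,\dots,Z_k$.

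The curve $\sigma\mapsto e^{-\sigma}(\cos\sigma,1)$, $\sigma\geq0$, has length less than $2$, and $\sigma_{j,k}$ is nondecreasing in $k$. Therefore
\begin{equation}\label{var}
\sum_k\|F_{k+1}-F_k\|_\infty\leq2.
\end{equation}
The convex conjugate $F_k^*$ has a $1$-Lipschitz gradient, and $\nabla F_k^*(Z_k)=N_k$. So \eqref{step} implies
$$F^*_{k+1}(Z_{k+1})\leq F_k^*(Z_k)-\frac{\kappa(N_k)}k+\frac2{k^2}+\|F_{k+1}-F_k\|_\infty.$$
Since $F_1^*(0)\leq0$ and $F_l^*(Z)\geq|Z|^2/4-3$, summation gives
\begin{equation}\label{energy}
\frac{|Z_l|^2}4+\sum_{k<l}\frac{\kappa(N_k)}k\leq9.
\end{equation}
This proves the first assertion.

Now suppose that \eqref{step} holds for all $k$ and that $\{Z_k\}$ converges. By \eqref{var}, the $N_k$ converge to some $N$. By \eqref{energy}, $\kappa(N)=0$, and so $R(N)=0$. Let $j$ be the least index with $N\in\Gamma_j$. Then $\sigma_{j,k}\to\infty$, since otherwise its increments would tend to $1/2$. For $i<j$ the sequence $\{\sigma_{i,k}\}_k$ converges, since otherwise $s_{i,k}\to0$ and its increments would eventually vanish. The equation $Z_k=\nabla F_k(N_k)$ reads
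\begin{equation}\label{opt}
Z_k=2N_k+\sum_i\theta_{i,k}\nabla g_i(N_k),\qquad\theta_{i,k}:=\Theta\Big(\frac{g_i(N_k)}{s_{i,k}}-\cos\sigma_{i,k}\Big),\quad\Theta(t):=\frac t{\sqrt{1+t^2}}.
\end{equation}
The terms with $i<j$ converge as $k\to\infty$.

For $l\geq1$, let $k=k(l)$ be the last index with $\sigma_{j,k}\leq l\pi$. The next increment is positive and at most $1/2$. Hence
$$|g_j(N_k)|\leq\dist(N_k,\Gamma_j)<s_{j,k}/2\quad\mbox{and}\quad(-1)^l\cos\sigma_{j,k}\geq\cos(1/2)\geq7/8.$$
It follows that $(-1)^{l+1}\theta_{j,k(l)}\geq\Theta(3/8)>1/3$. From \eqref{g} and \eqref{opt} we obtain
$$\liminf_{l\to\infty}|Z_{k(l+1)}-Z_{k(l)}|\geq\Big(\frac23-\frac12\Big)|\nabla g_j(N)|>0,$$
a contradiction. \qed

\medskip
A \emph{blow-up} of a Lipschitz map $g$ at $x$ is a locally uniform limit of the maps $z\mapsto(g(x+rz)-g(x))/r$ along a sequence $r\to0^+$. If the directional derivative of $g$ at $x$ in the direction $z$ exists, then all blow-ups at $x$ agree at $z$.

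\begin{Theorem}\label{osc} Let $E$ be a null $G_\delta$ subset of a bounded open set $U\subset\R^d$. There is a $C^{1,1}$ map $u:\R^d\to\R^d$, vanishing off $U$, such that:
\begin{enumerate}[\rm(i)]
\item $u$ is twice differentiable at every point outside $E$;
\item for each $x\in E$ there is a nonzero $A\in\HH$ such that $Du$ has a directional derivative at $x$ in the direction $z$ only if $A^iz=0$ for $i=1,\dots,d$.
\end{enumerate}
\end{Theorem}
\noindent{\bf Proof:} Write $E=\bigcap_kU_k$ with $U_k$ open and $U_1=U$. We construct everywhere twice differentiable maps $u_k$ and decreasing open sets $G_k$ such that $E\subset G_k\subset U_k$ and $Z_k:=D^2u_k$ is continuous on $G_k$. Start with $u_1:=0$ and $G_1:=U$.

Given $u_k$ and $G_k$, let $r_k(x)$, for $x\in G_k$, be the largest $r\leq1/k$ such that $B(x,r)\subset G_k$ and $Z_k(B(x,r))$ has diameter at most $1/k$. The function $r_k$ is positive and $1$-Lipschitz. Apply Lemma \ref{glue} on $G_k$ with
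$$N(x):=N_k(Z_1(x),\dots,Z_k(x)),\qquad\eta:=2^{-k}\min_{j\leq k}r_j^2,\qquad\alpha:=1/k.$$
Call the resulting map $v_k$, and put $u_{k+1}:=u_k+v_k/k$. Choose an open set $G_{k+1}$ with $E\subset G_{k+1}\subset G_k\cap U_{k+1}$ on which $v_k$ is smooth and $\langle N,D^2v_k\rangle<-\kappa(N)+1/k$.

At a point of $G_l$, condition \eqref{step} holds for all $k<l$, so $|Z_l|\leq6$ there. At a point of $G_l\setminus G_{l+1}$ we have $Z_k=Z_{l+1}$ for all $k>l$. Thus $|Z_k|\leq7$ everywhere, and the $u_k$ converge in $C^1$ to a $C^{1,1}$ map $u$.

If $x\notin E$, then $x\notin G_l$ for some $l$. The choice of $\eta$ gives $|Du(y)-Du_l(y)|\leq|y-x|^2$ for all $y$, which proves (i).

If $x\in E$, put $r:=r_k(x)$. On $B(x,r)$ we have $r_k\leq2r$, and hence $|Du-Du_k|\leq2^{2-k}r$. Consequently,
$$\sup_{|z|<1}\Big|\frac{Du(x+rz)-Du(x)}r-Z_k(x)z\Big|\leq\frac1k+2^{3-k}.$$
By Lemma \ref{rule}, the sequence $\{Z_k(x)\}$ has two distinct cluster points. If the directional derivative in the direction $z$ exists, both must give its value when applied to $z$. Their difference is the required $A$. \qed

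\section{A Null Set with Points of Twice Differentiability}

In this section $d\geq2$ and $m:=d-1$. We show that $m$ components do not suffice in Theorem \ref{osc}. The choice of the null set, the use of regular differentiability along hyperplanes, the estimate in Lemma \ref{max}, and the variational scheme are due to Preiss and Speight \cite{PS}, who build on \cite{LPT}. Their theorem concerns Lipschitz maps with $m$ components, whereas our map $Du$ has $md$ components. The symmetry of second derivatives, together with a functional adapted to it, will make up the difference.

Fix a singular doubling measure $\beta$ on $\R$; see \cite[Theorem 5.1]{PS}. Constants $C$ in this section depend only on $d$ and $\beta$. For $p\in\R^m$ with $|p|\leq1$, define $\iota_p:\R^m\to\R^d$ by $\iota_pz:=(z,p\cdot z)$. Let $\mu_p$ be the image of $\mathcal L^m\times\beta$ under $(z,t)\mapsto\iota_pz+te_d$. These measures are singular and uniformly doubling, and $\mu_p$ is invariant under translation by each $\iota_pz$. We use four standard properties of doubling measures: the Lebesgue differentiation theorem, the $L^2$ maximal inequality, a power lower bound for the relative measure of a subball, and the uniform smallness of the relative measure of a thin annulus. For the last three see \cite[Section 2]{PS}.

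Let $E_0\subset B(0,1)$ be a Lebesgue null $G_\delta$ set with $\mu_p(B(0,1)\setminus E_0)=0$ for every rational $p$. Since $E_0$ is a $G_\delta$ set, its topology is induced by a complete metric $d_0\leq1$.

Fix a map $u:\R^d\to\R^m$ for which $g:=Du:\R^d\to\R^{m\times d}$ is $1$-Lipschitz. Let $\mathcal B$ be the compact convex set of pairs $T=(p,L)$, where $|p|\leq1$ and $L:\R^m\to\R^{m\times d}$ is linear with operator norm at most $\sqrt2$. Define
$$\omega(x,T,r):=\frac1r\max\big\{|g(y+\iota_pz)-g(y)-Lz|\;\big|\;|y-x|\leq r,\ |z|\leq r\big\}.$$
Then $\omega\leq3$, and
\begin{equation}\label{lip}
|\omega(x,T,r)-\omega(x',T',r)|\leq\frac{2|x-x'|}r+2|T-T'|.
\end{equation}
Let $\MM$ be the set of $(x,T)\in E_0\times\mathcal B$ such that $\omega(x,T,r)\to0$ as $r\to0$. Let $L_p(y)$ be the derivative of $z\mapsto g(y+\iota_pz)$ at $0$. It exists $\mu_p$-almost everywhere by the theorems of Rademacher and Fubini.

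\begin{Lemma}\label{max} There is $q\geq2$, depending only on $d$ and $\beta$, such that for all $y\in\R^d$, $(p,L)\in\mathcal B$, and $r>0$,
$$\omega(y,(p,L),r)^q\leq C\Big(\frac1{\mu_p(B(y,4r))}\int_{B(y,4r)}|L_p-L|\,d\mu_p\Big)^2.$$
In particular, if $p$ is rational, then $(y,(p,L_p(y)))\in\MM$ for $\mu_p$-almost every $y\in B(0,1)$.
\end{Lemma}
\noindent{\bf Proof:} Suppose that $\omega:=\omega(y,(p,L),r)>0$ is attained at $y_0$ and $z$. For $\mu_p$-almost every $y'\in B':=B(y_0,\omega r/4)$,
$$\frac{\omega r}2\leq|g(y'+\iota_pz)-g(y')-Lz|\leq r\int_0^1|L_p(y'+t\,\iota_pz)-L|\,dt.$$
Integrating over $B'$ and using the invariance of $\mu_p$, we get $\omega\,\mu_p(B')\leq2\int_{B(y,4r)}|L_p-L|\,d\mu_p$. By doubling, $\omega^s\mu_p(B(y,4r))\leq C\mu_p(B')$ for a fixed $s>0$. Take $q:=2s+2$. The last assertion follows from the Lebesgue differentiation theorem. \qed

\medskip
To a point $w_i=(x_i,T_i)\in\MM$ we associate the functions
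\begin{align*}
\Delta_i(y)&:=\sup_{r>0}\big(\omega(y,T_i,r)-\omega(x_i,T_i,r)\big),\\
P_i(y,S)&:=d_0(y,x_i)+|S-T_i|^2+\big(\Delta_i(y)-2|S-T_i|\big)_+^q.
\end{align*}
The penalty $P_i$ is lower semicontinuous on $E_0\times\mathcal B$, satisfies $0\leq P_i\leq C$, and vanishes at $w_i$. The next lemma is a form of the Borwein--Preiss variational principle \cite{BP}.

\begin{Lemma}\label{vp} Let $\Phi:\mathcal B\to\R$ be continuous, let $\lambda>0$, and put $\lambda_i:=2^{-i}\lambda$. There are $w_1,w_2,\ldots\in\MM$ such that $\Phi(S)-\sum_{i\geq1}\lambda_iP_i(y,S)$ attains its maximum over $(y,S)\in\MM$.
\end{Lemma}
\noindent{\bf Proof:} Put $\Phi_i:=\Phi-\sum_{j<i}\lambda_jP_j$ and $s_i:=\sup_\MM\Phi_i$. Recursively choose $w_i\in\MM$ with $\Phi_i(w_i)\geq s_i-2^{-i}\lambda_i$ and, for $i>1$, with $\Phi_i(w_i)\geq\Phi_i(w_{i-1})=\Phi_{i-1}(w_{i-1})$. For $j>i$,
\begin{equation}\label{chain}
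\Phi_i(w_j)-\lambda_iP_i(w_j)\geq\Phi_j(w_j)\geq\Phi_i(w_i)\geq s_i-2^{-i}\lambda_i.
\end{equation}
Hence $P_i(w_j)\leq2^{-i}$. So the $w_j$ converge to some $w=(x,T)\in E_0\times\mathcal B$, and $P_i(w)\leq2^{-i}$. By \eqref{lip}, for every $i$,
$$\limsup_{r\to0}\omega(x,T,r)\leq\Delta_i(x)+2|T-T_i|\leq2^{-i/q}+4\cdot2^{-i/2}.$$
Thus $w\in\MM$. By \eqref{chain} and upper semicontinuity, $\Phi_i(w)\geq s_i-2^{-i}\lambda_i$. Letting $i\to\infty$ shows that $w$ is a maximizer. \qed

\medskip
Let $\mathcal A(x)$ be the set of all derivatives $D\gamma(y_0)$, where $\gamma$ is a blow-up of $g$ at $x$ and $y_0$ is a point of differentiability of $\gamma$. Each such derivative supplies competitors for the maximum.

\begin{Lemma}\label{comp} Let $(x,T)\in\MM$ and $A\in\mathcal A(x)$. Let $p'$ be rational with $|p'|\leq1$, and put $T_y:=(p',L_{p'}(y))$. There are radii $R_k\to0$ and probability measures $\pi_k\ll\mu_{p'}$, carried by $B(x,R_k/k)$, such that the functions $\Omega_k(y):=\sup_{0<r\leq R_k}\omega(y,T_y,r)$ satisfy
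$$\int T_y\,d\pi_k(y)\to(p',A\iota_{p'}),\qquad\int\Omega_k^q\,d\pi_k\leq C\int|T_y-T|^2\,d\pi_k(y)+o(1).$$
\end{Lemma}
\noindent{\bf Proof:} Write $T=(p,L)$ and $A=D\gamma(y_0)$. Given $k$, choose $t\in(0,1)$ with $|\gamma(y_0+z)-\gamma(y_0)-Az|\leq t/k$ for $|z|\leq3t$. For $r$ in the sequence that defines $\gamma$, put
$$y_k:=x+ry_0,\qquad\rho_k:=tr,\qquad R_k:=\sqrt r,\qquad B_k:=B(y_k,3\rho_k).$$
Choose $r$ so small that $R_k\leq1/k$, $B_k\subset B(x,R_k/k)$, and, for all $y\in B_k$,
\begin{equation}\label{two}
|g(y)-g(y_k)-A(y-y_k)|\leq\frac{2\rho_k}k,\qquad\quad\omega(y,T,s)\leq\frac1k\ \mbox{ for }\frac{\rho_k}k\leq s\leq R_k.
\end{equation}
To see that the last condition can be met, put $\Lambda:=1+k(|y_0|+3)/t$, which does not depend on $r$. For such $y$ and $s$ we have $|y-x|\leq(\Lambda-1)s$. Hence $\omega(y,T,s)\leq\Lambda\,\omega(x,T,\Lambda s)$, which is small because $(x,T)\in\MM$.

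Let $\pi_k$ be the normalized restriction of $\mu_{p'}$ to the cylinder
$$Q_k:=\{y_k+\iota_{p'}z+he_d\;|\;|z|<\rho_k,\ |h|<\rho_k\}\subset B_k.$$
By the first part of \eqref{two} and the divergence theorem, the mean of $L_{p'}$ over each slice $h={\rm const}$ is within $C/k$ of $A\iota_{p'}$. This proves the first assertion.

Suppose that $B(y,4\rho_k/k)\subset Q_k$. We estimate $\omega(y,T_y,s)$ by \eqref{lip}. For $s\geq\rho_k/k$, compare with $T$ and use \eqref{two}. For $s\leq\rho_k/k$, compare with $(p',L)$ and use Lemma \ref{max}. Since $q\geq2$ and $\mathcal B$ is bounded, we obtain
$$\Omega_k(y)^q\leq C|T_y-T|^2+Ck^{-q}+C\big(M'(1_{Q_k}|L_{p'}-L|)(y)\big)^2,$$
where $M'$ is the maximal operator of $\mu_{p'}$. The remaining points of $Q_k$ have $\pi_k$-measure $o(1)$, by the annulus property of $\mathcal L^m$ and $\beta$, and $\Omega_k\leq3$ there. The second assertion now follows from the maximal inequality. \qed

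\begin{Theorem}\label{uds} Every $C^{1,1}$ map $u:\R^d\to\R^{d-1}$ is twice differentiable at some point of $E_0$.
\end{Theorem}
\noindent{\bf Proof:} We may assume that $g=Du$ is $1$-Lipschitz. Let $\ell(L):=\sum_{i=1}^m(Le_i)_{id}$, where the subscripts select an entry of an $m\times d$ matrix. Apply Lemma \ref{vp} to
$$\Phi(p,L):=\ell(L)+\varepsilon|(p,L)|^2-b|p|^2,$$
with $\varepsilon,\lambda\in(0,1)$ to be chosen. Let $(x,T)$, $T=(p,L)$, be the maximizer. The set $\MM$ contains elements with $p=0$, and all terms of the maximized function other than $b|p|^2$ are bounded by $C$. Hence we can fix $b$ so large that $|p|<1$.

Consider the function
$$H(S):=\sum_i\lambda_i\Big(|S-T_i|^2+\big(\Delta_i(x)-2|S-T_i|\big)_+^q\Big).$$
Choose unit vectors $a_i$ with $\langle a_i,T-T_i\rangle=|T-T_i|$, and replace $|S-T_i|$ inside the positive part by $\langle a_i,S-T_i\rangle$. This gives a majorant of $H$ that agrees with $H$ at $T$ and has $C^{1,1}$ norm at most $C\lambda$ on $\mathcal B$. So there is a linear functional $\zeta$ with $|\zeta|\leq C\lambda$ and
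\begin{equation}\label{semi}
H(S)-H(T)\leq\zeta(S-T)+C\lambda|S-T|^2\quad\mbox{for }S\in\mathcal B.
\end{equation}
Put $\Xi:=D\Phi(T)-\zeta$.

Take $A\in\mathcal A(x)$ and a rational $p'=p+h$ with $|p'|\leq1$, and apply Lemma \ref{comp}. For large $k$ and $\pi_k$-almost every $y$, we have $(y,T_y)\in\MM$. Using \eqref{lip} separately for $r\geq R_k$ and for $r\leq R_k$, we get
$$\Delta_i(y)\leq\max\big\{\Delta_i(x)+2/k,\ \Omega_k(y)+2|T_y-T_i|\big\}\quad\mbox{for all }i.$$
Moreover, $d_0(y,x)\to0$ uniformly for $y\in E_0\cap B(x,R_k/k)$. The maximality of $(x,T)$ therefore implies
$$\Phi(T_y)-\Phi(T)\leq H(T_y)-H(T)+\lambda\,\Omega_k(y)^q+o(1),$$
uniformly in such $y$. The left side equals $D\Phi(T)(T_y-T)+\varepsilon|T_y-T|^2-b|h|^2$. Integrating, and using \eqref{semi} and Lemma \ref{comp}, we obtain
$$\Xi\big((p',A\iota_{p'})-T\big)+(\varepsilon-C\lambda)\int|T_y-T|^2\,d\pi_k\leq b|h|^2+o(1).$$
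Choose $\lambda$ with $C\lambda\leq\varepsilon$, so that the integral can be dropped. Since $(x,T)\in\MM$, every blow-up $\gamma$ at $x$ satisfies $\gamma(y+\iota_pz)=\gamma(y)+Lz$. Hence $A\iota_p=L$ and $A\iota_{p'}=L+Ae_d\otimes h$, where $a\otimes h$ is the map $z\mapsto(h\cdot z)a$. We conclude that $\Xi(h,Ae_d\otimes h)\leq b|h|^2$ for a dense set of $h$ near $0$. The left side is linear in $h$, so
\begin{equation}\label{EL}
\Xi(h,Ae_d\otimes h)=0\quad\mbox{for all }h\in\R^m\mbox{ and }A\in\mathcal A(x).
\end{equation}

Each blow-up of $g$ is a locally uniform limit of derivatives, and so it is itself the derivative of a map $\R^d\to\R^m$. Thus the elements of $\mathcal A(x)$ are $m$-tuples of symmetric matrices. Let $A,\tilde A\in\mathcal A(x)$. The symmetric matrix $A^i-\tilde A^i$ vanishes on the range of $\iota_p$, so it equals $s_i\xi\xi^T$, where $\xi:=(-p,1)$ and $s=(s_1,\dots,s_m)\in\R^m$. The linear map $L':=(A-\tilde A)e_d\otimes s$ satisfies $\ell(L')=|s|^2$ and $|L'|\leq\sqrt2\,|s|^2$. Subtracting the two instances of \eqref{EL} with $h=s$ gives
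$$0=\Xi(0,L')\geq\big(1-C(\varepsilon+\lambda)\big)|s|^2.$$
For small $\varepsilon$ and $\lambda$ this forces $s=0$. Hence $\mathcal A(x)$ consists of a single element $A$. Every blow-up of $g$ at $x$ is Lipschitz, vanishes at $0$, and has derivative $A$ almost everywhere, so it equals $A$. By the Arzel\`a--Ascoli theorem, $g$ is differentiable at $x$. \qed

\section{The Metric Projection}

Let $K\in\mathcal K$, write $\Pi=\Pi(\cdot;K)$, and let $f$ be the restriction of $\dist(\cdot,K)$ to $\CC$. Recall that $\Pi$ is $1$-Lipschitz and that outside $K$ the distance function has the gradient
$$\nu(x)=\frac{x-\Pi(x)}{\dist(x,K)}.$$
Hence $f$ is $C^{1,1}$. For $x\in\CC$ we have $\nu(x)\cdot x>0$, because $|\Pi(x)|<2$. So every $v\in\R^n$ can be written uniquely as $v=z+c\,\nu(x)$ with $z$ tangent to $\CC$ at $x$.

A directional derivative of a Lipschitz map can be computed along any $C^1$ curve with the given initial velocity; compare \cite[Lemma 2.1]{ANV}. In particular, its existence does not depend on the choice of smooth coordinates.

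\begin{Lemma}\label{transfer} Let $x\in\CC$ and $v=z+c\,\nu(x)$ be as above. Then $D_v\Pi(x)$ exists if and only if $\nabla f$ has a directional derivative at $x$ in the direction $z$. The map $\Pi$ is Fr\'echet differentiable at $x$ if and only if $f$ is twice differentiable at $x$.
\end{Lemma}
\noindent{\bf Proof:} For $y\in\CC$, the vector $\nabla f(y)$ is the tangential part of $\nu(y)$. Thus $|\nabla f|<1$, and
$$\Pi(y)=y-f(y)\Big(\nabla f(y)+\sqrt{1-|\nabla f(y)|^2}\;\frac y2\Big).$$
So each of $\Pi(y)$ and $\nabla f(y)$ is a $C^1$ function of $y$ and the other, and the maps $\Pi|_\CC$ and $\nabla f$ have the same differentiability properties at $x$.

The map $(y,t)\mapsto y+t\nu(x)$, defined on $\CC\times\R$, is a smooth diffeomorphism near $(x,0)$, and its derivative there sends $(z,c)$ to $v$. For small $|t|$ we have $\Pi(y+t\nu(y))=\Pi(y)$. Hence
$$|\Pi(y+t\nu(x))-\Pi(y)|\leq|t|\,|\nu(x)-\nu(y)|=O(|t|\,|y-x|).$$
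In these coordinates, $\Pi$ therefore agrees with $(y,t)\mapsto\Pi(y)$ up to a second-order error. Both assertions follow. \qed

\medskip
We can now prove the main result. Null sets in $\CC$ are understood with respect to surface measure.

\begin{Theorem}\label{main} Let $n\geq2$.
\begin{enumerate}[\rm(a)]
\item For every $K\in\mathcal K$, the set $\NN(K)$ is a null $G_{\delta\sigma}$ subset of $\CC$.
\item Let $E\subset\CC$ be a null $G_{\delta\sigma}$ set and let $\varepsilon>0$. There are $\varepsilon$-round convex bodies $K_t$, $t\in[0,1]$, with the following properties. If $x\in\CC\setminus E$, then every $\Pi(\cdot;K_t)$ is Fr\'echet differentiable at $x$. If $x\in E$, then for all but at most $n-2$ values of $t$, the vectors $v$ for which $D_v\Pi(x;K_t)$ exists lie in a hyperplane. In particular, for any distinct $t_1,\dots,t_{n-1}\in[0,1]$,
$$E=\NN(K_{t_1})\cup\dots\cup\NN(K_{t_{n-1}}).$$
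\item If $n\geq3$, there is a null $G_\delta$ set $E\subset\CC$ such that, for any $K_1,\dots,K_{n-2}\in\mathcal K$, the maps $\Pi(\cdot;K_i)$ are all Fr\'echet differentiable at a common point of $E$.
\end{enumerate}
\end{Theorem}
\noindent{\bf Proof:} (a) The set $\NN(K)$ is null by Lemma \ref{transfer} and Rademacher's theorem applied to $\nabla f$. Since $\Pi$ is Lipschitz, it suffices to test rational vectors $v$. Write $Q_t(x,v):=(\Pi(x+tv)-\Pi(x))/t$. Then
$$\NN(K)=\bigcup_{v\in\mathbb Q^n}\bigcup_{j\geq1}\bigcap_{k\geq1}\big\{x\in\CC\;\big|\;|Q_s(x,v)-Q_t(x,v)|>1/j\mbox{ for some }s,t\in(0,1/k)\big\},$$
and the sets in braces are open in $\CC$.

(b) We first write $E$ as a countable \emph{disjoint} union of $G_\delta$ sets $E_j$ of diameter at most $1$. Let $E=\bigcup_jE'_j$ with each $E_j'$ of type $G_\delta$. The set $E_j'\setminus\bigcup_{i<j}E_i'$ is the intersection of $E_j'$ with an $F_\sigma$ set. Write the latter as $\bigcup_lF_l$, with $F_l$ closed and of diameter at most $1$. It is the disjoint union of the $G_\delta$ sets $F_l\setminus\bigcup_{i<l}F_i$, and this gives the decomposition.

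Each $E_j$ is relatively compact in an open hemisphere. Apply Theorem \ref{osc} in a chart of that hemisphere, with $U$ relatively compact in the chart, and extend by zero. We obtain $C^{1,1}$ maps $u^{(j)}:\CC\to\R^d$. Put
$$u=(u^1,\dots,u^d):=\sum_jc_ju^{(j)},\qquad f_t:=1+\sum_{i=1}^dt^{i-1}u^i,$$
where $c_j>0$ and $\sum_jc_j\|u^{(j)}\|_{C^{1,1}}$ is small. By Lemma \ref{body}, for each $t\in[0,1]$ there is an $\varepsilon$-round body $K_t$ whose distance function on $\CC$ is $f_t$.

A series of maps with summable Lipschitz norms is differentiable at any point where all its terms are. Hence $u$ is twice differentiable at each $x\notin E$, and Lemma \ref{transfer} gives the first property. If $x\in E_j$, then for the same reason $u-c_ju^{(j)}$ is twice differentiable at $x$. Work in the chart of $E_j$, and let $A\neq0$ be the difference of the two cluster points in the proof of Theorem \ref{osc}(ii). The last displayed estimate of that proof applies to every linear combination of the components of $u^{(j)}$. So $Df_t$ has a directional derivative at $x$ in the direction $z$ only if
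$$\Big(\sum_{i=1}^dt^{i-1}A^i\Big)z=0.$$
The matrix in parentheses is a nonzero polynomial in $t$ of degree at most $d-1=n-2$. For all but at most $n-2$ values of $t$, its kernel is a proper subspace of $\R^d$. Lemma \ref{transfer} now gives the second property.

(c) Identify an open hemisphere of $\CC$ with $\R^d$ by a smooth chart, and let $E$ correspond to $E_0$. The distance functions of $K_1,\dots,K_{n-2}$ form a locally $C^{1,1}$ map $\R^d\to\R^{d-1}$. Multiply it by a smooth compactly supported function that equals $1$ on $B(0,1)$, and apply Theorem \ref{uds} and Lemma \ref{transfer}. \qed

\medskip
For $n=2$ there are no exceptional values of $t$ in (b), and the hyperplane is the normal line. Thus a single $\varepsilon$-round body has no directional derivative in any non-normal direction at the points of $E$, while its projection is differentiable on the rest of the circle. Taking $E=\{(2,0)\}$ gives an example of the kind found in \cite{ANV}. In higher dimensions a single body suffices up to a set that is negligible for a given measure.

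\begin{Corollary} Let $n\geq2$, let $\varepsilon>0$, and let $\mu$ be a finite Borel measure on $\CC$. There is an $\varepsilon$-round body $K$ with $\mu(\CC\setminus\NN(K))=0$ if and only if $\mu$ is singular with respect to surface measure.
\end{Corollary}
\noindent{\bf Proof:} Necessity follows from Theorem \ref{main}(a). If $\mu$ is singular, apply Theorem \ref{main}(b) to a null $G_\delta$ set $E$ that carries $\mu$. Each point lies in at most $n-2$ of the Borel sets $E\setminus\NN(K_t)$. So the measures of any finite number of these sets add up to at most $(n-2)\mu(E)$, and all but countably many of them have measure zero. \qed

\begin{Remark}\label{rays}{\rm Nothing is lost by working on $\CC$. For $s>0$, the map $J_s(y):=\Pi(y)+s(y-\Pi(y))$ is a bi-Lipschitz map of $\R^n\setminus K$ onto itself, with inverse $J_{1/s}$, and $\Pi=\Pi\circ J_s^{-1}$. A Lipschitz map is directionally differentiable at a point exactly when it has a unique blow-up there. This property passes to compositions and to bi-Lipschitz inverses. Hence, if $\Pi$ is directionally differentiable at $x\notin K$, it is so at every $J_s(x)$. The exterior points where directional differentiability fails therefore form exactly the union of the open normal rays through $\NN(K)$.}
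\end{Remark}

\small
\begin{thebibliography}{99}
\bibitem{ANV} S. S. Akmal, N. M. Nam, and J. J. P. Veerman, On a convex set with nondifferentiable metric projection, Optim. Lett. 9 (2015), 1039--1052.
\bibitem{ACP} G. Alberti, M. Cs\"ornyei, and D. Preiss, Differentiability of Lipschitz functions, structure of null sets, and other problems, Proc. ICM 2010, 1379--1394.
\bibitem{BP} J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987), 517--527.
\bibitem{CLO} D. Cox, J. Little, and D. O'Shea, Using Algebraic Geometry, 2nd ed., Springer, 2005.
\bibitem{Ga} A. G\'asp\'ar, Solution of Laczkovich's Lipschitz mapping problem, arXiv:2610.38834.
\bibitem{KS} S. Kolasi\'nski and M. Santilli, Regularity of distance functions from arbitrary closed sets, arXiv:2106.15955.
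\bibitem{Kr} J. B. Kruskal, Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping, Proc. Amer. Math. Soc. 23 (1969), 697--703.
\bibitem{LPT} J. Lindenstrauss, D. Preiss, and J. Ti\v ser, Fr\'echet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces, Princeton University Press, 2012.
\bibitem{PS} D. Preiss and G. Speight, Differentiability of Lipschitz functions in Lebesgue null sets, Invent. Math. 199 (2015), 517--559; numbering as in arXiv:1304.6916.
\bibitem{RdF} J. L. Rubio de Francia, Factorization theory and $A_p$ weights, Amer. J. Math. 106 (1984), 533--547.
\bibitem{Sh} A. Shapiro, Directionally nondifferentiable metric projection, J. Optim. Theory Appl. 81 (1994), 203--204.
\bibitem{St} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
\bibitem{Ve} J. J. P. Veerman, Navigating around convex sets, arXiv:1906.07281.
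\bibitem{Zah} Z. Zahorski, Sur l'ensemble des points de non-d\'erivabilit\'e d'une fonction continue, Bull. Soc. Math. France 74 (1946), 147--178.
\bibitem{Zaj} L. Zaj\'\i\v cek, On differentiation of metric projections in finite dimensional Banach spaces, Czechoslovak Math. J. 33 (1983), 325--336.
\bibitem{Zam} T. Zamfirescu, Nondifferentiability properties of the nearest point mapping, J. Analyse Math. 54 (1990), 90--98.
\end{thebibliography}
\end{document}
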